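\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\mass}{\operatorname{mass}}

\begin{document}

\title{QuIC at Finite Shots: A Polylogarithmic Weisfeiler--Leman Bound for All Graphs and All Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The QuIC embedding of Miller and Lee represents a graph by the sorted output distribution of an Ising circuit. It was proposed as a complete invariant that lies outside the Weisfeiler--Leman (WL) framework. We prove that $N$ shots of the one-repetition embedding have no more distinguishing power than WL of dimension $O(\log^6 N)$. The bound holds for every pair of graphs and every choice of angles, and it does not depend on the number of vertices or on the degrees. The proof rests on a structure theorem: if the circuit has an outcome of probability $\eps$, then individualizing $\mathrm{polylog}(1/\eps)$ vertices makes its state nearly permutation-symmetric.

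We also delimit the result. Dimension $\Omega(\log N)$ is necessary. On graphs of bounded degree, $O(\log N)$ suffices for any fixed number of repetitions. Without a degree bound the theorem fails at two repetitions, where two shots can separate graphs that are equivalent at any prescribed WL level.
\end{abstract}

\section{Introduction}

The expressiveness of a graph representation is usually measured by the least $k$ for which the $k$-dimensional Weisfeiler--Leman algorithm ($k$-WL) separates everything that the representation separates. Quantum circuits appear to escape this scale, because a single output probability is a partition function of the entire graph.

QuIC~\cite{quic} is built on this idea. It places a qubit on each vertex, applies a layer of commuting gates along the edges, and sorts the output probabilities. Miller and Lee argue that the one-repetition embedding is complete in exact arithmetic, that it has no natural place in the WL hierarchy, and that its practical limit is the cost of sampling. They test it on Cai--F\"urer--Immerman (CFI) pairs and leave its formal relation to WL open.

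This paper determines that relation, up to the exponent of a logarithm, for the embedding that an experiment observes. The shot budget alone places the one-repetition embedding in the WL hierarchy. A fixed budget gives a fixed level, and passing level $k$ takes $\exp(k^{\Omega(1)})$ shots, even if the graphs and the angles are chosen together for that purpose.

Light cones do not explain this. Sorting uses all qubits jointly, and in a dense graph each qubit interacts with a constant fraction of the others. Nor do the output probabilities have to be small: peaked distributions occur at every size when the angles are suitable. The work lies in showing what a peak forces on the graph.

\subsection{Contributions}

\textbf{Upper bounds.}
\begin{enumerate}
\item At one repetition, WL of dimension $O(\log^6(1/\eps))$ determines every entry of the sorted distribution to within $\eps$, on all graphs and at all angles (Theorem~\ref{thm:main}). This is the main result.
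\item On graphs of bounded degree, dimension $O(\log(1/\eps))$ suffices for any fixed number of repetitions (Theorem~\ref{thm:bounded}).
\end{enumerate}

\textbf{Sharpness.}
\begin{enumerate}
\setcounter{enumi}{2}
\item Dimension $\Omega(\log(1/\eps))$ is necessary, already at one repetition and bounded degree (Theorem~\ref{thm:log}).
\item No bound in terms of $\eps$ holds for two repetitions on all graphs (Theorem~\ref{thm:two}).
\end{enumerate}

\section{Related Work}

\subsection{Graph Representations and Expressiveness}

Cai, F\"urer and Immerman~\cite{cfi} identified $k$-WL with counting logic and constructed pairs that require linear dimension. We use Hella's bijective game~\cite{hella}. Our lower bounds use the standard strategy of moving the CFI twist away from the pebbles~\cite{cfi,dr}.

\subsection{Quantum Graph Invariants}

Szegedy~\cite{szegedy} proposed QAOA energies as graph invariants and observed numerically that their gaps can decay exponentially. Beasley and Montanaro~\cite{bm} study finer statistics of QAOA and IQP circuits, including multiplicities of output probabilities, and leave open whether this information can be extracted efficiently. Djellabi and Henry~\cite{dh} compute shot counts that separate particular hard pairs by Ising dynamics. Raj et al.~\cite{raj} design quantum networks whose particle number sets a WL level.

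Castro-Silva, Dancy and Strelchuk~\cite{cds} prove pebble-game lower bounds for symmetric circuits whose states factor into small blocks. They also show that unrestricted symmetric circuits compute every graph property in BQP. For shallow circuits of bounded fan-in, Bravyi, Gosset and Liu~\cite{bgl} show that a peaked distribution concentrates in a small Hamming ball, and Coudron et al.~\cite{coudron} estimate output probabilities from local marginals.

\subsection{Positioning This Work}

The closest earlier results are \cite{cds} and \cite{bgl}. Theorem~\ref{thm:bounded} adapts the concentration argument of \cite{bgl}. Theorem~\ref{thm:main} needs a different method, since its states have neither small tensor factors nor small light cones. We know of no earlier WL bound for the sorted distribution of such a circuit. The proof borrows adaptive column sampling from \cite{drvw}, the energy increment of weak regularity from \cite{fk}, and flipped graphs from \cite{kss}.

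We do not use the completeness corollary of \cite{quic}. Its proof passes from distinct state vectors to distinct Born distributions, and then to distinct sorted distributions. Neither implication holds for general states, so we regard exact completeness as open. Our results hold whichever way it is settled.

\section{Circuit Construction and Readout}

Let $G=(V,E)$ be a simple graph with $n$ vertices, at least one edge, adjacency matrix $A$ and degrees $d_v$. With $R_X(\theta)=e^{-i\theta X/2}$ and $R_{ZZ}(\theta)=e^{-i\theta Z\otimes Z/2}$, the layers of \cite{quic} are
\[
U_{\rm enc}=\bigotimes_v R_X\Big(\theta_{\rm enc}\frac{d_v}{d_{\max}}\Big),\qquad
U_{\rm ent}=\prod_{uv\in E}R_{ZZ}^{(u,v)}(\theta_{\rm ent}),\qquad
U_{\rm mix}=R_X(\theta_{\rm mix})^{\otimes n}.
\]

\textbf{Output.} With $r$ repetitions, $p_G(x)=|\langle x|(U_{\rm mix}U_{\rm ent})^rU_{\rm enc}\ket{0^n}|^2$. The vector $\tilde p(G)$ lists these numbers in non-increasing order. The \emph{$N$-shot embedding} is the sorted list of outcome counts in $N$ independent samples. Two graphs are always compared at the same angles, which may depend on the pair.

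\textbf{WL equivalence.} We write $G\equiv_kH$ if $k$-WL does not distinguish $G$ from $H$. By \cite{cfi,hella}, this holds exactly when Duplicator can play the following game forever with $k+1$ pairs of pebbles. Spoiler lifts a pair, Duplicator names a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. The pebbles must always define a partial isomorphism.

We use two standard consequences. First, from a winning position with $l$ free pairs, the next $l$ rounds define a bijection $V(G)^l\to V(H)^l$ whose matched tuples again give winning positions. Second, while two pairs remain free, matched vertices have the same color under color refinement, with any of the pebbled vertices individualized.

The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Mathematical Properties of the Finite-Shot Embedding}

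Complete proofs of the theorems are given in the appendices.

\subsection{One Repetition on Arbitrary Graphs}

\begin{theorem}[WL bound at one repetition]\label{thm:main}
Let $r=1$ and $0<\eps<1$. If $k\ge C\log^6(3/\eps)$ and $G\equiv_kH$, then $\|\tilde p(G)-\tilde p(H)\|_\infty\le\eps$ for all angles.
\end{theorem}

\emph{Proof sketch.} An outcome of probability $\eps$ bounds the R\'enyi entanglement entropy across every cut by $O(\log(1/\eps))$. We individualize vertices one at a time, each separating two vertices that were previously in the same color class. The chosen vertices and pairs form a triangular matrix, and every step costs a constant amount of entropy. The process therefore stops early, and the graph is then close to a blow-up of its color classes. The remaining interaction is approximated by a polynomial of low degree. It follows that every likely outcome is described by a few vertices, and that the pebble game determines its amplitude up to a small error.

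The proof allows any degree-dependent single-qubit inputs and any common single-qubit mixer. It therefore also covers depth-one QAOA and the graph IQP circuits of \cite{bm}.

\subsection{Repeated Circuits on Graphs of Bounded Degree}

\begin{theorem}[WL bound at bounded degree]\label{thm:bounded}
Let $r\ge1$, $\Delta\ge2$ and $0<\eps<1$. If $k\ge C\Delta^{4r+2}\log(3/\eps)$ and $G\equiv_kH$ have maximum degree at most $\Delta$, then $\|\tilde p(G)-\tilde p(H)\|_\infty\le\eps$ for all angles.
\end{theorem}

\subsection{From Ideal Distributions to Finite Shots}

\begin{corollary}[Shots bound the WL level]\label{cor:shots}
Let $G\equiv_kH$ and $0<\eta<1$. The laws of their $N$-shot embeddings are within total variation distance $\eta$ in either of these cases:
\begin{enumerate}
\item $r=1$ and $k\ge C\log^6(3N/\eta)$;
\item the degrees are at most $\Delta$ and $k\ge C\Delta^{4r+2}\log(3N/\eta)$.
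\end{enumerate}
\end{corollary}

\begin{proof}
Apply the relevant theorem with $\eps=\eta^2/(4N^3)$, and put $\tau=\sqrt{\eps/N}$. Label outcomes by their rank, and merge all ranks above $1/\tau$ into one symbol. The merged distributions are within total variation $\eps/\tau$, so $N$ draws can be coupled except with probability $N\eps/\tau$. Each rank above $1/\tau$ has probability at most $\tau$. Hence in each experiment such a rank repeats with probability at most $N^2\tau/2$. Outside these events the sorted counts coincide, and $N\eps/\tau+N^2\tau=\eta$.
\end{proof}

The conclusion extends to every test computed from the sorted counts, including head truncation and the resampling $z$-score of \cite{quic}. In particular, CFI pairs over cubic expanders require $2^{\Omega(n)}$ shots at every fixed $r$ and all angles.

\subsection{Sharpness}

\begin{theorem}[A logarithm is necessary]\label{thm:log}
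For every $k$ there are $12$-regular graphs $G\equiv_kH$ on $O(k)$ vertices with $\|\tilde p(G)-\tilde p(H)\|_\infty\ge2^{-O(k)}$ at $r=1$ and all three angles equal to $\pi/2$.
\end{theorem}

\begin{theorem}[Failure at two repetitions]\label{thm:two}
For every $k$ and $0<\eta<1$ there are regular graphs $G\equiv_kH$ on at most $(2k/\eta)^C$ vertices, and an open set of angles, with the following property. At $r=2$, two independent shots coincide with probability at least $1-\eta$ on $G$ and at most $\eta$ on $H$.
\end{theorem}

\emph{Proof sketch.} Large classes of twin vertices amplify a small offset in the first mixer into an arbitrary commuting circuit, while the same offset in the last mixer is negligible. We choose this circuit so that its phase is nearly constant on $G$ and nearly a bent function on $H$.

\section{Discussion}

Miller and Lee observed that sampling, and not the reach of the circuit, limits their embedding. Corollary~\ref{cor:shots} and Theorem~\ref{thm:log} quantify this. At one repetition, the least number of shots that separates some $k$-WL-equivalent pair lies between $\exp(\Omega(k^{1/6}))$ and $\exp(O(k))$. Escaping such a tradeoff at fixed $r$ requires both a second repetition and unbounded degree, and Theorem~\ref{thm:two} shows that the two together suffice.

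\textbf{Limitations.} The results concern noiseless circuits with sorted readout. Samples that retain their vertex labels can reveal the whole graph~\cite{bm}. We have not tracked the constants, so the bounds make no numerical prediction for the experiments of \cite{quic}. In Theorem~\ref{thm:two} the mixing angle is tuned to the size of the graphs, and no advantage over unrestricted classical computation is claimed.

\textbf{Future work.} The best exponent in Theorem~\ref{thm:main} lies between $1$ and $6$. The case of arbitrary real edge weights is open, as is exact completeness.

\section{Conclusion}

With $N$ shots, the one-repetition QuIC embedding is bounded by WL of dimension $O(\log^6N)$, uniformly over graphs and angles. The dimension cannot be reduced below order $\log N$, and the restriction to one repetition cannot be removed.

\appendices

\section{CFI Constructions and Lower Bounds}

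\subsection{Twisting}

Let $\Gamma$ be a cubic edge expander on $n_0$ vertices, with $4\mid n_0$. Such graphs exist for all large $n_0$~\cite{bollobas}. Deleting at most $cn_0$ edges leaves a \emph{giant} component with more than $n_0/2$ vertices. Let $E(v)$ be the set of three edges at $v$.

Consider graphs $G_\sigma$ indexed by $\sigma\in\{\pm1\}^{V(\Gamma)}$. Each is divided into \emph{parts}: one for each vertex of $\Gamma$, one for each edge, and one extra part. Assume the following.
\begin{enumerate}
\item[(i)] $G_\sigma$ and $G_{\sigma'}$ coincide after deleting the parts of the vertices where $\sigma\ne\sigma'$.
\item[(ii)] For each edge $e=vv'$ there is an isomorphism from $G_\sigma$ to the graph with $\sigma_v,\sigma_{v'}$ negated. It preserves parts and is the identity outside the parts of $e,v,v'$.
\end{enumerate}
Let $G$ have all signs positive, let $G^v$ have a single negative sign at $v$, and let $H$ be one of the $G^v$.

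\begin{lemma}[CFI argument]\label{lem:cfi}
$G\equiv_kH$ whenever $k+1\le cn_0$.
\end{lemma}

\begin{proof}
A pebble in the part of $e$ blocks $e$, and a pebble in the part of $v$ blocks $E(v)$. Duplicator maintains a vertex $v$ in the giant component of the unblocked edges, and an isomorphism $\iota:G^v\to H$ that agrees with the pebbles. No pebble is in the part of $v$, so (i) shows that the position is a partial isomorphism.

After a pair is lifted, consider each part $S$. Choose $v_S$ in the giant component that would remain after pebbling $S$, and join it to $v$ by a currently unblocked path. Applying (ii) along this path gives an isomorphism $\tau_S:G^{v_S}\to G^v$ that fixes all pebbled vertices. The set $S$ is not the part of $v_S$, so it is the same in $G$ and $G^{v_S}$. Duplicator plays the bijection that equals $\iota\tau_S$ on each $S$. If Spoiler pebbles $S$, she continues with $v_S$ and $\iota\tau_S$.
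\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

Start with vertices $(e,b)$ for $b\in\F_2$, and $(v,a)$ for $a\in\F_2^{E(v)}$ with $(-1)^{\sum a_e}=\sigma_v$. Join $(v,a)$ to each $(e,a_e)$. Replace each $(e,b)$ by four twins and each $(v,a)$ by three. The result is bipartite and $12$-regular, has $24n_0$ vertices, and satisfies (i) and (ii).

Twins do not change the $\F_2$-rank of the biadjacency matrix, so we compute it before duplication. Write a kernel vector as $x_{e,b}=x_e+by_e$. The equations at $v$ say that $y_e$ is constant on $E(v)$ and that $\sum_{e\in E(v)}x_e=y_e\one[\sigma_v=-1]$. Thus all $y_e$ are equal. The value $1$ is possible exactly when the number of negative signs is even. So the biadjacency ranks of $G$ and $H$ differ by one, and their adjacency ranks differ by two.

At the given angles the output state is stabilized by operators $\pm Z_vY_{\cN(v)}$, where $\cN(v)$ is the neighborhood of $v$ and $Y_S=\prod_{u\in S}Y_u$. Their $X$-parts are the rows of $A$, so the output is uniform on $2^{\operatorname{rank}A}$ strings. The largest probabilities therefore differ by at least $2^{-24n_0}$. Take $n_0=O(k)$. \hfill$\square$

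\subsection{Proof of Theorem~\ref{thm:two}}

We realize a commuting circuit in the sense of \cite{sb} by rotations on an independent set of a graph state, a mechanism also used in \cite{sb,cp}.

\textbf{Local functions.} Let $\Omega=\F_2^t\times\F_2^t$ and $q=4^t$. Reading $a,b\in\F_2^t$ as integers, put
\[
O_e(a,b)=\operatorname{sign}(a-b)\quad(e\in E(\Gamma)),\qquad
O_0(a,b)=\langle a,b\rangle\operatorname{sign}(a-b),
\]
where $\langle a,b\rangle\in\{0,1\}$ is the inner product modulo $2$. The coefficients $\hat O_j(\xi)=\sum_zO_j(z)(-1)^{\xi\cdot z}$ are integers of modulus at most $q$. They change sign when the two halves of $\xi$ are swapped. Hence $\hat O_j(0)=0$ and $\sum_{\xi\ne0}\hat O_j(\xi)=0$.

\textbf{The graphs.} For an integer $u\ge1$, put $m=2q^4u-1$, $Q=n_0q^4+1$ and $d=(2q+1)Q$. All three are odd. A \emph{unit} is an independent set of $m$ twins.
\begin{enumerate}
\item There is a \emph{variable} $*$, and a variable $(j,\omega)$ for each $j\in E(\Gamma)\cup\{0\}$ and $\omega\in\Omega\setminus\{0\}$. Each variable consists of $Q$ units.
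\item There is a \emph{gadget} $g=(v,\xi)$ for each $v\in V(\Gamma)$ and each choice of nonzero $\xi_j\in\Omega$ for $j\in E(v)\cup\{0\}$. It is an independent set of $4(m+u\alpha_g)$ twins, where $\alpha_g=\sigma_v\prod_j\hat O_j(\xi_j)$. It is completely joined to $*$ and to every $(j,\omega)$ with $\xi_j\cdot\omega=1$. These are $2q+1$ variables, so its vertices have degree $dm$.
\item Suppose a variable meets $l$ gadgets. Their $\alpha_g$ sum to zero, because at each $v$ some $\xi_j$ ranges freely. Each vertex of the variable therefore has $4lm$ neighbors so far. The number $h=d-4l$ is odd and at least $3$. Give each unit of the variable a private \emph{pad} of $d+2$ units. Join the pad units according to the complement of the disjoint union of an $h$-cycle and a perfect matching on the remaining units. Join the $h$ cycle units to the original unit.
\end{enumerate}
The graph is regular of odd degree $dm$. It has $n\le mn_1$ vertices, where $n_1=\mathrm{poly}(n_0,q)$ does not depend on $u$.

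The part of $v$ consists of its gadgets. The part of $e$ consists of the variables $(e,\omega)$ and their pads. Swapping the halves of $\omega$ in every $(e,\omega)$, and of $\xi_e$ in every gadget, gives (ii). So Lemma~\ref{lem:cfi} applies with $n_0=O(k)$.

\textbf{The state.} Take $\theta_{\rm enc}=\theta_{\rm ent}=\pi/2$ and $\theta_{\rm mix}=\beta=\frac\pi2(1+\frac1m)$. Then $U_{\rm enc}=R:=R_X(\pi/2)^{\otimes n}$. Write $D=U_{\rm ent}$. We first replace the last mixer by $R$ and study $\chi=RDU_{\rm mix}DR\ket{0^n}$.

Since the degree is odd, $DX_vD^\dagger=\pm Y_vZ_{\cN(v)}$ with one common sign, and $D^2\propto Z^{\otimes n}$. Also $Z^{\otimes n}R\ket{0^n}=R^\dagger\ket{0^n}$, and conjugation by $R$ sends $Y\mapsto Z$ and $Z\mapsto-Y$. Hence
\[
\chi\propto\exp\Big(\pm\frac{i\beta}2\sum_vK_v\Big)\ket{0^n},\qquad K_v=Z_vY_{\cN(v)},
\]
and the $K_v$ commute. Twins satisfy $K_v\ket{0^n}=K_{v'}\ket{0^n}$, so the angles of twins add. A unit has total angle $m\beta/2\in\pi\mathbb Z$ and contributes only a sign. A gadget has total angle congruent to $\pi u\alpha_g/m$ modulo $\pi$. Gadgets are mutually nonadjacent, so their $Z$ factors act trivially. Therefore $\chi\propto f(Y)\ket{0^n}$, where
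\[
f(y)=\exp\Big(\pm\frac{i\pi u}m\sum_g\alpha_g\prod_{v\in\cN(g)}y_v\Big),\qquad y\in\{\pm1\}^n.
\]
Up to phases, the amplitudes of $\chi$ are the Fourier coefficients of $f$.

Let $y$ be uniform. Let $x_*$ and $x_{j,\omega}$ be the parities of the number of entries $-1$ in each variable. The vectors $z_j=\sum_\omega x_{j,\omega}\,\omega$ are independent and uniform in $\Omega$. Fourier inversion gives
\[
f=\exp\Big(\pm\frac{i\pi}2\Big(1+\frac1m\Big)(-1)^{x_*}O_0(z_0)\sum_{v\in V(\Gamma)}\sigma_v\prod_{e\in E(v)}O_e(z_e)\Big).
\]
Dropping the term $1/m$ changes $f$ by at most $\pi n_0/(2m)$. Except with probability $2n_02^{-t}$, no $z_j$ has equal halves. Suppose this holds and $O_0(z_0)\ne0$. Then $v$ contributes the factor $\pm i\sigma_v\prod_eO_e(z_e)$, with a common sign. Each $O_e$ occurs twice and $4\mid n_0$, so these factors multiply to $\prod_v\sigma_v$. Writing $z_0=(a,b)$, we obtain
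\[
\Big\|f-\Big(\prod_v\sigma_v\Big)^{\langle a,b\rangle}\Big\|_2\le\frac{\pi n_0}{2m}+2\sqrt{2n_02^{-t}}.
\]
For $G$ the comparison function is constant. For $H$ its Fourier coefficients have modulus at most $2^{-t}$.

Every string in the support of $\chi$ is a union of units. So $\langle\chi|X_vX_{v'}|\chi\rangle=0$ for $v\ne v'$, and $\|\sum_vX_v\chi\|=\sqrt n$. Restoring the last mixer therefore moves the state by at most $\pi\sqrt n/(4m)\le\sqrt{n_1/m}$.

Take $2^t$ of order $Cn_0/\eta^2$ and $u$ of order $Cn_1/\eta^2$. Then $\max p_G\ge1-\eta/4$ and $\max p_H\le\eta/2$. The claim on coincidences follows with slack, so it persists at nearby angles. \hfill$\square$

\section{Mathematical Proofs of the Upper Bounds}

Throughout, $L=\ln(3/\eps)>1$. We use two known inequalities.

\emph{Finner's inequality}~\cite{finner}. Let each $f_i\ge0$ depend on a subset of a family of independent random variables. Let $c_i\ge0$, and suppose that for each variable the $c_i$ of the functions depending on it sum to at most $1$. Then $\E\prod_if_i^{c_i}\le\prod_i(\E f_i)^{c_i}$.

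\emph{Moments of quadratic forms} (\cite[Sec.~3]{glz}, with decoupling as in \cite[Thm.~6.1.1]{vershynin}). Let $\zeta_v$ be independent and centered, with $|\zeta_v|\le1$ and $\E\zeta_v^2\le w_v$. Let $b$ be a symmetric matrix with zero diagonal, and put $\tilde b_{uv}=\sqrt{w_uw_v}\,b_{uv}$. For $p\ge2$,
\begin{equation}\label{eq:glz}
\Big\|\sum_{u<v}b_{uv}\zeta_u\zeta_v\Big\|_p\le C\Big(\sqrt p\,\|\tilde b\|_{\rm F}+p\|\tilde b\|_{\rm op}+p^{3/2}\max_u\Big(\sum_vw_vb_{uv}^2\Big)^{1/2}+p^2\max_{u,v}|b_{uv}|\Big).
\end{equation}

\subsection{A Peak Limits Entanglement}

Let $r=1$. Up to a global phase, the state before the mixer is
\[
\psi(s)=\prod_v\varphi_v(s_v)\,\exp\Big(i\gamma\sum_{uv\in E}s_us_v\Big),\qquad s\in\{0,1\}^V.
\]
Here $\gamma\equiv-2\theta_{\rm ent}\pmod{2\pi}$ with $|\gamma|\le\pi$, and the unit vector $\varphi_v$ depends only on $d_v$ and $d_{\max}$. By continuity it suffices to treat $\gamma\ne0$. Theorem~\ref{thm:main} is immediate if both distributions have maximum below $\eps$, so assume $\max p_G\ge\eps$. Put
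\[
w_v=\min_s|\varphi_v(s)|^2,\qquad w(S)=\sum_{v\in S}w_v,\qquad h(x)=1-\cos\gamma x.
\]
We have $h(x-y)\le2h(x)+2h(y)$, and $h(lx)\le l^2h(x)$ for integers $l$.

A \emph{symmetric Poisson} variable of rate $a$ is the integer-valued variable with characteristic function $e^{-a(1-\cos t)}$. Let $\mu$ be a finitely supported measure on $\mathbb Z^V$, and let $\nu\in[0,\infty)^V$. Take independent symmetric Poisson variables $\xi_z$ and $\eta_u$ of rates $\mu(z)$ and $\nu_u$. Define
\begin{equation}\label{eq:phi}
\Phi(\mu,\nu)=\E e^{i\gamma\sum_z\xi_z\,z\cdot\eta}
=\E\exp\Big(-\sum_z\mu(z)h(z\cdot\eta)\Big)
=\E\exp\Big(-\sum_u\nu_uh\Big(\sum_z\xi_zz_u\Big)\Big).
\end{equation}
The last two forms show that $\log\Phi$ is non-increasing and convex in each argument separately. Write $[z]$ for the unit mass at $z$ and $A_v$ for a row of $A$. For $U\subseteq V$, put $\mu_U=\sum_{v\notin U}w_v[A_v]$ and $\nu_U=w\one_U$.

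\begin{lemma}[Purity]\label{lem:purity}
$\Phi(\mu_U,\nu_U)\ge e^{-2L}$ for every $U\subseteq V$.
\end{lemma}

\begin{proof}
The mixer is a tensor product, so the reduced state $\rho_U$ of $\psi$ has an eigenvalue at least $\eps$. Hence $\operatorname{tr}\rho_U^2\ge e^{-2L}$. Put $\lambda_v=2|\varphi_v(0)\varphi_v(1)|^2\ge w_v$. Let $y$ be the difference of two independent samples from $|\psi|^2$, set to zero outside $U$. Tracing out $V\setminus U$ gives
\[
\operatorname{tr}\rho_U^2=\E\prod_{v\notin U}\big(1-\lambda_vh(A_v\cdot y)\big)\le\E\exp\Big(-\sum_{v\notin U}w_vh(A_v\cdot y)\Big)=\E e^{i\gamma\sum_z\xi_z\,z\cdot y},
\]
where $\xi$ has rates $\mu_U$. Averaging first over $y$ gives $\E\prod_{u\in U}\big(1-\lambda_uh(\sum_z\xi_zz_u)\big)\le\Phi(\mu_U,\nu_U)$.
\end{proof}

\subsection{The Structure Theorem}

Given a tuple of \emph{pivot} vertices, individualize them and run color refinement. The resulting \emph{classes} form an equitable partition: vertices of one class have equally many neighbors in each class. In particular, $\varphi_v$ and $w_v$ are constant on classes.

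For each pair of classes, equal or not, complement the edges between them if their density exceeds $1/2$. The result is the \emph{flipped graph} $\cF$. Put
\[
\delta_v=\sum_{u:\,uv\in\cF}w_u,\qquad \mass(S)=\sum_{uv\in\cF,\ u,v\in S}w_uw_v.
\]
The weighted degree $\delta_v$ is constant on classes.

For $v,v'$ in a class $K$, let $D(v,v')$ be the set of other vertices adjacent to exactly one of them. This set is the same in $G$ and in $\cF$, so $w(D(v,v'))\le2\delta_v$. Suppose $u$ has $a$ neighbors in $K$ in the graph $\cF$. Then $a\le|K\setminus\{u\}|/2$, and therefore
\begin{equation}\label{eq:pairs}
\tfrac12a|K|\le\#\{(v,v')\in K^2:u\in D(v,v')\}=2a\big(|K\setminus\{u\}|-a\big)\le2a|K|.
\end{equation}

\begin{lemma}[Few pivots leave a light flipped graph]\label{lem:structure}
There are $O(L)$ pivots and a union of classes $B_0$ such that $w(B_0)=O(L)$ and $\mass(V\setminus B_0)=O(L^3+L^2/\gamma^2)$.
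\end{lemma}

\begin{proof}
Let $j=\lceil C_0L\rceil$ for a large constant $C_0$. If $w(V)<j$, take $B_0=V$. Otherwise, for any choice of pivots, let $\delta^*$ be the largest number with $w(\{v:\delta_v\ge\delta^*\})\ge j$. Put
\[
B_0=\{v:\delta_v>\delta^*\},\quad V_+=\{v:\delta_v\ge j\},\quad \bar\delta_v=\min(\delta_v,\delta^*),\quad M=\sum_{v\in V_+}w_v\bar\delta_v.
\]
Then $w(B_0)<j$. Call the partition \emph{rich} if $\delta^*\ge j$ and $\gamma^2M\ge j^2$. A rich partition has $M\ge j\delta^*$. For a partition that is not rich,
\begin{equation}\label{eq:thick}
\sum_{v\in V_+\setminus B_0}w_v\delta_v\le j^2/\gamma^2,
\end{equation}
the sum being empty if $\delta^*<j$.

\emph{Step 1: some partition with fewer than $j$ pivots is not rich.} Suppose otherwise. Starting with no pivots, do the following for $i=1,\dots,j$, always in the current partition.
\begin{enumerate}
\item Choose $v_i\in V_+$ with probability $w_{v_i}\bar\delta_{v_i}/M$, and choose $v_i'$ uniformly in its class. Put
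\[
D_i=D(v_i,v_i'),\qquad z_i=A_{v_i}-A_{v_i'},\qquad a_i=\frac{M}{4j\bar\delta_{v_i}},\qquad b_i=\frac{w(D_i)}j.
\]
\item If $b_i>0$, choose $u_i\in D_i$ with probability $w_{u_i}/w(D_i)$ and add it to the pivots.
\end{enumerate}
Fix $U\subseteq V$. Let $\mathbf e_u$ be a standard basis vector, and omit terms with $b_l=0$ from the second argument of
\[
\Phi_i=\Phi\Big(\big(1-\tfrac ij\big)\mu_U+\sum_{l\le i}a_l\one[v_l,v_l'\notin U]\,[z_l],\ \ \big(1-\tfrac ij\big)\nu_U+\sum_{l\le i}b_l\one[u_l\in U]\,\mathbf e_{u_l}\Big).
\]
We claim that $\E\log\Phi_i\ge\E\log\Phi_{i-1}$. Given the past, the new term in the first argument has mean
\[
\bar\mu=\sum_{K\subseteq V_+}\ \sum_{v,v'\in K\setminus U}\frac{w_v}{4j|K|}\,[A_v-A_{v'}].
\]
Since $h(x-y)\le2h(x)+2h(y)$, we have $\sum_z\bar\mu(z)h(z\cdot\eta)\le\frac1j\sum_z\mu_U(z)h(z\cdot\eta)$ for every $\eta$. So replacing a share $\mu_U/j$ by $\bar\mu$ does not decrease $\Phi$. By convexity, replacing $\bar\mu$ by the random term does not decrease the expected logarithm. Next condition also on $v_i,v_i'$. The new term in the second argument has mean $w\one_{D_i\cap U}/j\le\nu_U/j$, and the same two steps apply. This proves the claim. Lemma~\ref{lem:purity} now gives
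\begin{equation}\label{eq:lower}
\E\log\Phi_j\ge-2L.
\end{equation}

Let $U$ now be uniformly random and independent of the process. Call step $i$ \emph{good} if $w(D_i)\ge\delta_{v_i}/4$, $v_i,v_i'\notin U$ and $u_i\in U$. Given the past and the class of $v_i$, the weight $w(D_i)$ is at most $2\delta_{v_i}$, and by \eqref{eq:pairs} its mean is at least $\delta_{v_i}/2$. So each step is good with probability at least $\frac18\cdot\frac18$. At a good step,
\[
a_i\ge\tfrac14,\qquad b_i\ge\tfrac14,\qquad\gamma^2a_ib_i\ge\tfrac1{16}.
\]
Discard all other steps, which can only increase $\Phi_j$. We have $z_i(u_i)=\pm1$. For $l<i$ we have $z_i(u_l)=0$, because $u_l$ was already a pivot at step $i$. In particular the $u_i$ are distinct, and
\[
\Phi_j\le\E\prod_{i\text{ good}}\exp\Big(-a_ih\Big(\pm\eta_i+\sum_{l>i,\ l\text{ good}}z_i(u_l)\eta_l\Big)\Big),
\]
where the $\eta_i$ are independent and have rates $b_i$. Integrate them in increasing order of $i$. Each occurs in only one remaining factor when its turn comes. If $\xi$ has rate $a_i$, then for any shift $y$,
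\[
\E e^{-a_ih(\pm\eta_i+y)}=\E\,e^{i\gamma\xi y}e^{-b_ih(\xi)}\le\E e^{-b_ih(\xi)}.
\]
Put $l=\lfloor\min(2\sqrt{b_i},\pi/|\gamma|)\rfloor\ge1$. Then $h(l)\ge c\min(b_i\gamma^2,1)$, so $a_ih(l)\ge c$. Hence
\[
1-\E e^{-b_ih(\xi)}\ge c\,\E\min\big(2,4b_ih(\xi)\big)\ge c\,\E h(l\xi)=c\big(1-e^{-a_ih(l)}\big)\ge c.
\]
Each good step thus contributes a factor at most $1-c$, so $\E\log\Phi_j\le-cj$. For large $C_0$ this contradicts \eqref{eq:lower}.

\emph{Step 2: vertices of small degree.} Fix a partition given by Step~1, and put $V_-=V\setminus V_+$. Let $U$ be a uniformly random subset of $V_-$, and given $U$ let $\eta$ have rates $\nu_U$. The pairs $(\one[u\in U],\eta_u)$ are independent over $u$.

For each ordered pair $\pi=(v,v')$ of distinct vertices in a class $K\subseteq V_-$, put
\[
\omega_\pi=\frac{w_v}{|K|},\qquad D_\pi=D(v,v')\cap V_-,\qquad X_\pi=\one[v,v'\notin U]\,h\big((A_v-A_{v'})\cdot\eta\big).
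\]
As in Step~1, Lemma~\ref{lem:purity} gives $e^{-2L}\le\E\exp(-\frac14\sum_\pi\omega_\pi X_\pi)$. The variable $X_\pi$ depends only on the coordinates in $\{v,v'\}\cup D_\pi$. By \eqref{eq:pairs}, the total weight $\omega_\pi$ of those depending on a given $u\in V_-$ is at most $2w_u+2\delta_u\le3j$. Apply Finner's inequality with exponents $\omega_\pi/(3j)$. Since $0\le X_\pi\le2$, it gives
\[
2L\ge\sum_\pi\frac{\omega_\pi}{3j}\big(1-\E e^{-3jX_\pi/4}\big)\ge\frac cj\sum_\pi\omega_\pi\,\E X_\pi.
\]
Using $w(D_\pi)\le2j$, we have
\[
\E X_\pi=\frac14\Big(1-\prod_{u\in D_\pi}\frac{1+e^{-w_uh(1)}}2\Big)\ge c\min\big(1,\gamma^2w(D_\pi)\big)\ge c\,w(D_\pi)\min(1/j,\gamma^2).
\]
By \eqref{eq:pairs}, $\sum_\pi\omega_\pi w(D_\pi)\ge\mass(V_-)$. So $\mass(V_-)\le CLj(j+\gamma^{-2})$. Every other edge of $\cF$ inside $V\setminus B_0$ is counted in \eqref{eq:thick}.
\end{proof}

\subsection{A Local Expansion of the State}

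On each class put $t_v=s_v$ or $t_v=1-s_v$, so that under $|\psi|^2$ the $t_v$ are independent with $\Pr(t_v=1)=w_v$. Call a function of $t$ \emph{symmetric} if it depends only on the sums of $t$ over the classes.

Fix the pivots and the graph $\cF$ of Lemma~\ref{lem:structure}. The form $\sum_{uv\in E}s_us_v$ equals a symmetric function plus $\sum_{uv\in\cF}F_{uv}t_ut_v$. Here the sign $F_{uv}=\pm1$ of an edge of $\cF$ depends only on the classes of its endpoints. The linear terms created by the substitution are symmetric because the partition is equitable. Below we may add pivots, but $\cF$ and its signs stay fixed.

\begin{lemma}[Local expansion]\label{lem:expansion}
With $O(L^4)$ pivots in total, there are a union of classes $B$, an integer $\kappa=O(L^6)$ and a vector $\psi'$ such that $\|\psi-\psi'\|\le\eps/8$ and
\begin{equation}\label{eq:expansion}
\psi'(t)=\sum_{\substack{T\subseteq B\\|T|\le\kappa}}\ \sum_{\substack{I\subseteq V\setminus B\\|I|\le\kappa}}\Psi(t)\,\one[t|_B=\one_T]\,\exp\Big(i\gamma\sum_{uv\in\cF\text{ meeting }T}F_{uv}t_ut_v\Big)P_I(t).
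\end{equation}
Here $\Psi$ is symmetric, and $P_I$ is a function of $t|_I$ determined by the induced graph $G[I]$ and the classes of its vertices.
\end{lemma}

\begin{proof}
We will choose $B\supseteq B_0$ with $w(B)=O(L^6)$. Since $\Pr(\sum_{v\in B}t_v>\kappa)\le2^{-\kappa}e^{w(B)}$, the restriction $|T|\le\kappa$ costs at most $\eps/16$ in norm. Let $F$ be the signed adjacency matrix of $\cF$ on $V\setminus B$. It remains to approximate $\exp(i\gamma\,t^{\mathsf T}Ft/2)$ by $\sum_IP_I$ within $\eps/16$ in $L^2(|\psi|^2)$. We may first remove a symmetric phase, which is absorbed into $\Psi$.

Put $m=\mass(V\setminus B_0)$. By Lemma~\ref{lem:structure} there is $R=CL^2$ such that $2\gamma^2m\le R$ whenever $|\gamma|\le1/L$. Let $c_1$ be a small constant and $J=\lceil R/c_1\rceil$.

\emph{Case 1: $|\gamma|>c_1/J$.} Here $m=O(L^6)$. Form $B$ by adding to $B_0$ the vertices of weighted degree above $1$ in $\cF-B_0$. Their total weight is at most $2m$. Let $\delta'_v\le1$ be the weighted degrees in $\cF-B$.

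Write $\exp(i\gamma\,t^{\mathsf T}Ft/2)=\sum_Ig_I\prod_{v\in I}t_v$, and let $P_I$ be the term indexed by $I$. By M\"obius inversion, $g_I$ is determined by the signed graph $\cF[I]$, satisfies $|g_I|\le2^{|I|}$, and vanishes if $\cF[I]$ has an isolated vertex.

Let $Z$ count the non-isolated vertices in the subgraph of $\cF-B$ induced by $\{v:t_v=1\}$. The error from dropping the terms with $|I|>\kappa$ is zero when $Z\le\kappa$, and is always at most $3^Z$. So its mean square is at most $2^{-\kappa}\,\E\,18^Z$. A graph without isolated vertices has a spanning forest of stars, each containing an edge. Summing over sets of stars gives
\[
\E\,18^Z\le\exp\Big(\sum_{\text{stars }S}\prod_{v\in S}18w_v\Big)\le\exp\Big(\sum_{v\notin B}18w_v\big(e^{18\delta'_v}-1\big)\Big)\le e^{Cm}.
\]
Thus $\kappa=O(L^6)$ suffices.

\emph{Case 2: $|\gamma|\le c_1/J$.} Form $B$ by adding to $B_0$ the vertices of weighted degree above $c_1/(J\gamma^2)$ in $\cF-B_0$. Their total weight is at most $RJ/c_1=O(L^4)$.

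On $V\setminus B$, let $W=\operatorname{diag}(w)$, and let $\Pi$ be the orthogonal projection onto the vectors that are constant on the current classes. By equitability, $\Pi$ commutes with $W$ and $F$, also after further pivots are added. Put
\[
F^\circ=F(1-\Pi),\qquad S=\gamma W^{1/2}F^\circ W^{1/2}.
\]
Then $\|S\|_{\rm F}^2\le R$. If $\operatorname{tr}S^4>c_1^4$, some nonzero column $f=S\mathbf e_u$ satisfies $\|Sf\|^2\ge c_1^4\|f\|^2/R$. Make $u$ a pivot. Then $\mathbf e_u$, and hence $f$, is constant on the new classes. The new matrix is $S(1-\Pi')$, where $\Pi'$ is the new projection, so its squared Frobenius norm is smaller by at least $c_1^4/R$. After $O(R^2)=O(L^4)$ steps we reach
\begin{equation}\label{eq:trace}
\operatorname{tr}S^4\le c_1^4.
\end{equation}

Now $F^\circ w=0$, and the diagonal of $F^\circ$ is constant on classes. So $\gamma\,t^{\mathsf T}Ft/2$ differs by a symmetric function from
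\[
Y=\gamma\sum_{u<v}F^\circ_{uv}(t_u-w_u)(t_v-w_v).
\]
Apply \eqref{eq:glz} with $p=2J$. The off-diagonal part of $S$ has Frobenius norm at most $\sqrt R$, and operator norm at most $2c_1$ by \eqref{eq:trace}. Each row of $F^\circ W^{1/2}$ is a projection of the same row of $FW^{1/2}$, so $\gamma^2\sum_vw_v(F_{uv}^\circ)^2\le c_1/J$. Finally $|\gamma F^\circ_{uv}|\le2c_1/J$. Hence $\|Y\|_{2J}\le C\sqrt{c_1}\,J\le J/6$ for small $c_1$. It follows that
\[
\Big\|e^{iY}-\sum_{l<J}\frac{(iY)^l}{l!}\Big\|_2\le\frac{\|Y\|_{2J}^J}{J!}\le2^{-J}\le\frac\eps{16}.
\]
Expand each $Y^l$ as a sum over sequences of $l$ pairs, and let $P_I$ collect the sequences whose union is $I$. Then $|I|\le2J$. Each $F^\circ_{uv}$ is determined by the classes of $u,v$ and their adjacency, so $P_I$ has the required form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Pebble the pivots of Lemma~\ref{lem:expansion}, and take Duplicator's answers as pivots of $H$. The classes of the two graphs correspond, with equal sizes and equal numbers of neighbors between classes. The trace in \eqref{eq:trace} is a sum over $4$-tuples of terms determined by classes, equalities and adjacencies, so it agrees as well. The error estimates in Lemma~\ref{lem:expansion} use only these quantities. Hence formula \eqref{eq:expansion}, read in $H$, defines a vector $\psi'_H$ with $\|\psi_H-\psi_H'\|\le\eps/8$.

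Identify outcomes with sets $X\subseteq V$, and put $\alpha_G(X)=\langle X|U_{\rm mix}|\psi'_G\rangle$. The \emph{label} of a vertex with respect to a tuple records its class and its adjacency and equality to each entry. The \emph{cells} of the tuple are the sets of vertices with a common label. Let $\ell=4\kappa+\lceil CL\rceil$ and $q=\kappa+2\ell$. Call $X$ \emph{simple} if it is a union of cells of some $q$-tuple.

\emph{Step 1: outcomes that are not simple have $|\alpha(X)|\le\eps/8$.} Call a pair of vertices \emph{discordant} if exactly one of them lies in $X$. If $X$ is not simple, then one of the following holds.
\begin{enumerate}
\item[(a)] $B$ contains $\ell$ disjoint discordant pairs, each within a class.
\item[(b)] For every $T\subseteq B$ with $|T|\le\kappa$, the set $V\setminus B$ contains $\ell$ disjoint discordant pairs, each within a cell of $T$.
\end{enumerate}
Indeed, suppose that (a) fails and that (b) fails for $T$. Within each class in $B$ and each cell of $T$ outside $B$, take the smaller of the two sides determined by $X$. These sides contain fewer than $2\ell$ vertices in total. Appending them to $T$ shows that $X$ is simple.

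The swaps of $\ell$ disjoint discordant pairs commute with each other and with the mixer. Let $\mathcal L$ be the sum of their joint eigenspaces having at most $\kappa$ eigenvalues $-1$. The vector $\ket X$ has equal weight on all $2^\ell$ joint eigenspaces. By Hoeffding's inequality, its projection onto $\mathcal L$ has norm at most $e^{-\ell/16}$.

In case (a), a term of \eqref{eq:expansion} is fixed by every swap that avoids its set $T$. So $\psi'\in\mathcal L$, and $|\alpha(X)|\le2e^{-\ell/16}$.

In case (b), write $\psi'=\sum_T\ket T_B\otimes\psi_T$, where $\ket T_B$ is the basis state with $t|_B=\one_T$. Use the swaps belonging to $T$. A term of $\psi_T$ is fixed by every such swap that avoids its set $I$. So the amplitude of $X\setminus B$ in $\psi_T$, after the mixer, is at most $e^{-\ell/16}\|\psi_T\|$. The amplitudes of $X\cap B$ in the mixed states $\ket T_B$ have squared moduli summing to at most $1$. Cauchy--Schwarz again gives $|\alpha(X)|\le2e^{-\ell/16}\le\eps/8$.

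\emph{Step 2: simple outcomes give the same multiset of values $\alpha$ in $G$ and $H$.} A \emph{description} of a simple set is a $q$-tuple together with the set of labels of the selected cells. Playing $q$ rounds gives a bijection between the descriptions in $G$ and in $H$ that keeps the label sets. Let $X$ and $X'$ have matched descriptions, whose tuples remain pebbled.

The sets $X$ and $X'$ have equally many descriptions. To see this, match second tuples by $q$ more rounds. One further round gives a bijection of vertices that preserves the labels with respect to both tuples. So a second description defines $X$ exactly when its partner defines $X'$.

Also $\alpha_G(X)=\alpha_H(X')$. For each $l\le2\kappa$, play $l$ rounds to match the ordered enumerations of the sets $T\cup I$ of size $l$. One further round gives a bijection of vertices that preserves classes, membership in $X$, and adjacency and equality to the vertices of $T\cup I$. It carries the term of \eqref{eq:expansion} in $G$ to the matched term in $H$, and it commutes with the mixer. So the two terms contribute equally. Now sum over enumerations and divide by $l!$.

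Weighting each description by the reciprocal of the number of descriptions of its set counts each simple set once. This proves Step~2. Including the pivots and two free pairs, we used $O(L^4+q+\kappa)=O(L^6)$ pairs of pebbles.

\emph{Conclusion.} Match the simple outcomes by Step~2, and match the others arbitrarily. The true amplitudes of matched outcomes differ in modulus by at most $\eps/4$, so their probabilities differ by at most $\eps$. Sorting does not increase the $\ell_\infty$ distance. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bounded}}

Balls of radius $2r$ have at most $b=\Delta^{2r+1}$ vertices. So $V$ splits into $b$ groups, each with pairwise distances above $2r$. Let $\xi_v\in\{0,1\}$ be random variables that are independent within each group. Put $W=\sum_v\xi_v$ and $\lambda=\E W$. Some group $V_0$ has expected sum at least $\lambda/b$. Using this group for the first bound, and H\"older's inequality over the groups for the second,
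\begin{equation}\label{eq:groups}
\prod_{v\in V_0}(1-\E\xi_v)\le e^{-\lambda/b},\qquad \E e^{W/b}\le e^{2\lambda/b}.
\end{equation}
Let $U$ be the whole circuit. Its light cones have radius $r$. So \eqref{eq:groups} applies to the measured bits of $U\ket{0^n}$ and of $U^\dagger\ket x$.

\emph{Locating likely outcomes.} Following \cite{bgl}, let $x_v^\circ$ be the more likely value of output bit $v$, with ties resolved as $0$. Take $\xi_v=x_v\oplus x_v^\circ$. Every output probability is at most the product in \eqref{eq:groups}. If $p_G(x)\ge\eps$, it follows that $\lambda\le bL$. The second bound then shows that $x$ is within Hamming distance $3bL$ of $x^\circ$. The same holds in $H$.

\emph{Comparing their probabilities.} Fix $x$, and now let $\xi_v$ be the measured bits of $U^\dagger\ket x$. Put $g_{G,x}(z)=\E z^W$, so that $p_G(x)=g_{G,x}(0)$. The $l$th Taylor coefficient of $g_{G,x}$ at $z=1$ is $\sum_{|I|=l}\E\prod_{v\in I}\xi_v$. Each summand is determined by the radius-$2r$ neighborhood of $I$, the degrees of its vertices, $d_{\max}$, and the positions in it where $x\ne x^\circ$.

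Let $d=\lceil3bL\rceil$. Pebble the positions where $x\ne x^\circ$, then $I$, then its neighborhood. With $O(b^2L)$ pairs, this shows that the lists of the first $d$ Taylor coefficients form the same multiset in $G$ and $H$, as $x$ ranges over the strings within distance $3bL$ of $x^\circ$. Match strings $x,x'$ that have equal lists.

Suppose $p_G(x)\ge\eps$ or $p_H(x')\ge\eps$. The two means $\lambda$ agree, so \eqref{eq:groups} gives $\lambda\le bL$ for both. Hence $g_{G,x}-g_{H,x'}$ has modulus at most $2e^{2L}$ on the disk of radius $\rho=e^{1/b}$, and it vanishes to order $d$ at $1$. Divide it by the $d$th power of the Blaschke factor $\rho(z-1)/(\rho^2-z)$. The maximum principle gives
\[
|p_G(x)-p_H(x')|\le2e^{2L}\rho^{-d}\le\eps.
\]
All other matched pairs, and all unmatched strings, have probabilities below $\eps$ in both graphs. Sorting completes the proof. \hfill$\square$

\end{document}
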